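# PHASE RETRIEVAL OF A FIXED REAL IMAGE FROM ANY N+1 RANDOMLY MASKED FOURIER MAGNITUDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Lou, Ng and Zeng gave a uniqueness theorem for phase retrieval of an image with $N$ pixels from three complete holographic patterns, that is, from $3N$ Fourier magnitudes. It assumes a non-negative image, non-vanishing Fourier transforms and coprime side lengths. We replace the phase ramps in their illuminations by independent random phase plates. Then every fixed real image, on every grid, is almost surely determined up to sign by any $N+1$ of the masked magnitudes. No oversampling is used, and the retained frequencies may be chosen adversarially. The count cannot be lowered, even under a box constraint. For masks random in both amplitude and phase, we prove two further results, each with probability one. Any $2N$ magnitudes determine a fixed complex image up to global phase, which is again optimal. Any $3N-3$ magnitudes determine all real images simultaneously up to sign. These are uniqueness results, and we give no efficient reconstruction algorithm.

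**Key words.** Phase retrieval; Incomplete magnitudes; Random masks; Uniqueness; Total variation

**AMS subject classifications.** 42A38, 49N45, 94A12

## 1. Introduction.

A far-field detector records the intensity of a diffracted wave and loses its phase. Recovering the object from such a record is the *phase retrieval* problem. We consider images $u$ on the grid $\Omega=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ with $N=n_1n_2\ge2$ pixels. The discrete Fourier transform (DFT) is

$$(\mathscr Fu)(k)=\frac1{\sqrt N}\sum_{t\in\Omega}\chi_k(t)u_t,\qquad \chi_k(t)=\exp\big(-2\pi\mathbf i(k_1t_1/n_1+k_2t_2/n_2)\big).$$

Since $|\mathscr Fu|$ does not determine $u$, one multiplies $u$ by known masks and records further patterns.

Candès, Eldar, Strohmer and Voroninski [6] proposed the three patterns

$$|\mathscr Fu|,\qquad|\mathscr F(u+D^su)|,\qquad|\mathscr F(u-\mathbf iD^su)|,\tag{1.1}$$

where $D^s$ is multiplication by $\exp(2\pi\mathbf i(s_1t_1/n_1+s_2t_2/n_2))$ and $s_1,s_2$ are integers. Chang, Lou, Ng and Zeng [8] took $s_1=s_2=1/2$. They stated a uniqueness theorem for complete data and reconstructed images numerically from incomplete data. Other deterministic designs use oversampled patterns [16]; see the survey [3].

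For random masks, Fannjiang [13] proved almost sure uniqueness for a fixed image whose support is not contained in a line. He used one pattern for non-negative images and two for complex images, each with $(2n_1-1)(2n_2-1)\approx4N$ samples. Without oversampling, $O(\log N)$ masks give injectivity on all signals [2], and convex recovery is known when the number of masks grows with $N$ [7, 14]. The smallest counts are known for unstructured generic measurements. There, $N+1$ magnitudes determine almost every real signal and $2N$ determine almost every complex one [1, 15].

In this paper we attain these two counts with masked DFTs, for every fixed image and every pattern of missing data. Given masks $m_1,\dots,m_L$ and sampling sets $\Omega_0,\dots,\Omega_L\subset\Omega$, the data are

$$\mathcal M(u)=\Big(|\mathscr Fu|\big|_{\Omega_0},\ |\mathscr F(m_1u)|\big|_{\Omega_1},\ \dots,\ |\mathscr F(m_Lu)|\big|_{\Omega_L}\Big),\qquad M=\sum_{l=0}^L|\Omega_l|.\tag{1.2}$$

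Products of vectors are pointwise, and sampling sets may be empty. A real image has $|\mathscr Fu(k)|=|\mathscr Fu(-k)|$, so we always assume that $\Omega_0$ contains no two distinct opposite frequencies. A *solution* is an image $v$ with $\mathcal M(v)=\mathcal M(u)$. We use three types of masks.

- **(H)** Holographic masks $m_l=1+e^{\mathbf i\varphi_l}$, where the $LN$ phases have a joint density.
- **(P)** Pure phase masks $m_l=e^{\mathbf i\varphi_l}$, with phases as in (H).
- **(C)** Complex masks with a joint density on $\mathbb C^{LN}$.

Type (H) with $L=2$ is (1.1) with the two ramps replaced by independent random phase plates.

For type (H), we show that $N+1$ magnitudes determine any fixed real image up to sign, provided that at least two masked patterns contribute. This proviso is automatic when $\Omega_0=\emptyset$. Compared with [8], the count falls from $3N$ to its optimal value, and non-negativity, non-vanishing and coprimality are no longer assumed. The price is that the masks are random and the exceptional null set of masks depends on the image. For type (C), we remove this dependence at the count $3N-3$, which we do not claim to be optimal.

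Fixing the image and randomizing the mask is the viewpoint of [13]. Counting dimensions of incidence varieties follows [1, 9, 15], where each measurement has its own free parameters. Here up to $N$ measurements share a single mask. We handle this by letting a family of false solutions run to infinity. There the quadratic equations split into linear ones, whose rank is controlled by an uncertainty principle.

Section 2 states the uniqueness theorems and proves the main one. Section 3 applies it to least-squares and total variation models, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2. Theoretical analysis.

For comparison, we first recall the statement that we improve. It is not used in our proofs.

**THEOREM 2.1** ([8, Theorem 2.2]). *Let $\gcd(n_1,n_2)=1$ and $s_1=s_2=1/2$. If $u\ge0$ and neither $\mathscr Fu$ nor $\mathscr FD^su$ has a zero entry, then the $3N$ magnitudes (1.1) determine $u$.*

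Our main result is the following.

**THEOREM 2.2.** *Let $n_1,n_2$ be arbitrary and fix $u\in\mathbb R^N$. Suppose that the masks are of type (H), or that they are of type (P) and $u$ has at least three nonzero pixels. Then the following holds with probability one. For all sampling sets such that*

$$M\ge N+1\quad\text{and at least two of }\Omega_1,\dots,\Omega_L\text{ are nonempty},$$

*the only real solutions are $u$ and $-u$.*

A non-negative image is therefore the only non-negative solution. The support condition for type (P) is needed, since a pure phase mask cannot locate a single pixel.

Two companion results use masks of type (C).

**THEOREM 2.3.** *Fix $u\in\mathbb C^N$, let the masks be of type (C), and let $\Omega_0=\emptyset$. With probability one, for all sampling sets with $M\ge2N$, every complex solution is a unimodular multiple of $u$. In particular, two complete patterns suffice without oversampling.*

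**THEOREM 2.4.** *Let the masks be of type (C) and let $\Omega_0=\emptyset$. With probability one, the following statements hold for all sampling sets.*

1. *If $M\ge3N-3$, then every real image is determined up to sign among real images.*
2. *If $N\le M<3N-3$, then the real images not so determined form a set of dimension at most $(3N-M)/2$.*

The counts in Theorems 2.2 and 2.3 are sharp.

**PROPOSITION 2.5.** (i) *For any masks, if $M\le N$, then almost every real $u$ has a real solution other than $\pm u$. If $M\le2N-1$, then almost every complex $u$ has a solution that is not a unimodular multiple of $u$.*

(ii) *Let $N\ge3$ and $M\le N$, and suppose that some sampled frequency is nonzero. Let the masks be of type (H) or (P) with independent uniform phases. With positive probability, the images in $(0,1)^N$ that have a second solution in $(0,1)^N$ form a set of positive measure.*

The complex case of (i) is due to Xu [19].

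**2.1. Preliminaries.** Put $\theta_l=|\Omega_l|/N$ and

$$P_k(x)=\sum_t\chi_k(t)x_t,\qquad Q_k(x)=P_{-k}(x).$$

Then $N|\mathscr F(mv)(k)|^2=P_k(mv)Q_k(\bar m\bar v)$. For $\Lambda,S\subset\Omega$, let $r(\Lambda,S)$ be the rank of $(\chi_k(t))_{k\in\Lambda,\,t\in S}$. Let $\mathbb C^S$ be the space of vectors supported in $S$.

Dimensions of varieties are complex. The word "general" means outside a proper algebraic subset. We use four standard facts [10, 18].

- **(A1)** For a dominant morphism $V\to W$ of irreducible varieties, every component of every nonempty fibre has dimension at least $\dim V-\dim W$. Equality holds for general fibres.
- **(A2)** If functions have Jacobian rank $r$ at a common zero, their zero set has codimension at least $r$ near that point.
- **(A3)** For a nonempty algebraic set $Y\subset\mathbb C^N$, let $Y_\infty$ be the common zero set of the top-degree parts of the polynomials vanishing on $Y$. This *cone at infinity* is monotone in $Y$, and $\dim Y_\infty=\dim Y$.
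- **(A4)** For a system of homogeneous equations with parameters, the dimension of the solution set is upper semicontinuous. For a bihomogeneous system, having a solution with both blocks of variables nonzero is a Zariski closed condition on the parameters.

Part (i) of the next lemma is a form of the Donoho–Stark uncertainty principle [11].

**LEMMA 2.6.** (i) $r(\Lambda,S)\ge|\Lambda||S|/N$.

(ii) *If $|\Lambda_1|+\dots+|\Lambda_j|\ge N$, then $\Omega$ has a partition $T_1,\dots,T_j$ with $r(\Lambda_i,T_i)=|T_i|$. Moreover, for general $x_1,\dots,x_j\in\mathbb C^N$, the equations $P_k(x_iv)=0$ for $k\in\Lambda_i$, $1\le i\le j$, force $v=0$.*

*Proof.* The $\Lambda\times S$ submatrix of the unitary matrix $\mathscr F$ has singular values at most 1. Their squares sum to $|\Lambda||S|/N$, which gives (i).

By the matroid partition theorem [12], the partition in (ii) exists if $\sum_ir(\Lambda_i,S)\ge|S|$ for all $S$. This inequality follows from (i). The linear system has rank $N$ when $x_i$ is the indicator of $T_i$, and hence for general $x_i$. □

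The next lemma adds up the constraints from independent masks. Let $\mathbb M$ be an irreducible variety parametrizing one mask, and let $\mathcal I\subset\mathbb M^L\times\mathbb C^n$ be an irreducible variety dominating $\mathbb M^L$. Let $Y$ be the closure of its projection to $\mathbb C^n$. Let $\mathcal I_l$ be the closure of its projection to the $l$th mask and $\mathbb C^n$. Set

$$d=\dim Y,\qquad c_l=\dim\mathbb M+d-\dim\mathcal I_l.\tag{2.1}$$

**LEMMA 2.7.** *The general fibre of $\mathcal I\to\mathbb M^L$ has dimension $e$ with $0\le e\le d-\sum_lc_l$.*

*Proof.* Over a general $y\in Y$, the fibre of $\mathcal I_l$ has dimension $\dim\mathbb M-c_l$. The fibre of $\mathcal I$ lies in the product of these fibres. Thus $\dim\mathcal I\le d+L\dim\mathbb M-\sum_lc_l$, and (A1) applies. □

**2.2. Proof of the main theorem.** Let $\gamma=1$ for type (H) and $\gamma=0$ for type (P). For $z\in\mathbb T:=(\mathbb C^*)^N$, write $a=\gamma+z$ and $b=\gamma+z^{-1}$, and define

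$$I_k(z,v)=P_k(av)\,Q_k(bv).$$

For $z=e^{\mathbf i\varphi}$ and real $v$, this is $N$ times the squared magnitude. A nonzero Laurent polynomial vanishes only on a null set of the real torus. Hence a property of general points of $\mathbb T^L$ holds almost surely.

The key estimate applies to all level sets at once.

**LEMMA 2.8.** *Let $Y\subset\mathbb C^N$ be an algebraic set of dimension $d$. Let $\Lambda\subset\Omega$ and $\vartheta\in[0,1]$ satisfy*

$$r(\Lambda,S)\ge\vartheta\dim(Y_\infty\cap\mathbb C^S)\quad\text{for all }S\subset\Omega.$$

*Then, for general $z\in\mathbb T$, every level set in $Y$ of the map $v\mapsto(I_k(z,v))_{k\in\Lambda}$ has dimension at most $(1-\vartheta)d$.*

*Proof.* By (A3), the cone at infinity of a level set lies in

$$\{v\in Y_\infty:\ P_k(av)Q_k(bv)=0\text{ for all }k\in\Lambda\}.$$

It suffices to bound the dimension of this set. Apart from the origin, it is covered by finitely many pieces indexed by $B\subset\Lambda$ and nonempty $S\subset\Omega$. Each piece is cut out of $W=\{v\in Y_\infty:\operatorname{supp}v=S\}$ by

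$$P_k(av)=0\quad(k\in B),\qquad Q_k(bv)=0\quad(k\in\Lambda\setminus B).\tag{2.2}$$

Differentiate (2.2) with respect to $z_t$ for $t\in S$, and divide column $t$ by $v_t\ne0$. The resulting matrix $R(z)$ does not depend on $v$. Its entries are $\chi_k(t)$ for $k\in B$ and $-\overline{\chi_k(t)}\,z_t^{-2}$ for $k\notin B$.

Take a nonzero minor of $(\chi_k(t))_{k\in\Lambda,\,t\in S}$ of order $r=r(\Lambda,S)$. Its Laplace expansion along the rows in $B$ has a nonzero term. In the same expansion of the corresponding minor of $R(z)$, different terms carry different monomials in $z$. Each coefficient has the same modulus as the original term. So $\operatorname{rank}R(z)\ge r$ on a dense open set $\mathbb T'\subset\mathbb T$, which is independent of $v$.

By (A2), for each $v\in W$ the solutions $z\in\mathbb T'$ of (2.2) form a set of dimension at most $N-r$. The solutions $(z,v)\in\mathbb T'\times W$ therefore form a set of dimension at most $N+\dim W-r$. By (A1), for general $z$ the piece is empty or has dimension at most

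$$\dim W-r\le(1-\vartheta)\dim W\le(1-\vartheta)d.\qquad\square$$

We obtain a criterion that also allows prior information.

**PROPOSITION 2.9.** *Let $u$ and the masks be as in Theorem 2.2. Fix sampling sets $\Omega_1,\dots,\Omega_L$, not all empty, and an algebraic set $\mathcal X\subset\mathbb C^N$ containing $u$. Suppose that numbers $\vartheta_l\in[0,1]$ satisfy*

$$\sum_{l=1}^L\vartheta_l>1,\qquad r(\Omega_l,S)\ge\vartheta_l\dim(\mathcal X_\infty\cap\mathbb C^S)\quad\text{for all }l\text{ and }S.$$

*Then, almost surely, every real $v\in\mathcal X$ with the same masked data as $u$ equals $\pm u$.*

*Proof.* Consider the algebraic set

$$\{(z_1,\dots,z_L,v)\in\mathbb T^L\times\mathcal X:\ I_k(z_l,v)=I_k(z_l,u)\text{ for }k\in\Omega_l,\ 1\le l\le L\}.$$

Components that do not dominate $\mathbb T^L$ have empty fibres almost surely. Let $\mathcal I$ be a dominating component, and use the notation (2.1) with $\mathbb M=\mathbb T$.

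The general fibre of $\mathcal I_l\to\mathbb T$ has dimension $d-c_l$. It lies in a level set in $Y$ of $(I_k(z_l,\cdot))_{k\in\Omega_l}$. Since $Y_\infty\subset\mathcal X_\infty$, Lemma 2.8 gives $c_l\ge\vartheta_ld$. Lemma 2.7 now yields

$$0\le d\Big(1-\sum_l\vartheta_l\Big).$$

Hence $d=0$, and $\mathcal I=\mathbb T^L\times\{v\}$ for a single vector $v$.

Put $X=uu^T-vv^T$ and take any sampled frequency $k$. Identically in $z$,

$$\sum_{s,t}\chi_k(s-t)(\gamma+z_s)(\gamma+z_t^{-1})X_{st}=0.$$

The coefficient of $z_s/z_t$ gives $X_{st}=0$ for $s\ne t$.

If $\gamma=1$, the remaining identity is $\sum_t(2+z_t+z_t^{-1})X_{tt}=0$. Thus $X=0$ and $v=\pm u$.

If $\gamma=0$, take three distinct pixels $j,s,t$ where $u$ is nonzero. Then $v_j^2=(v_jv_s)(v_jv_t)/(v_sv_t)=u_j^2$. Together with $v_jv_i=u_ju_i$ for all $i\ne j$, this gives $v=\pm u$. □

*Proof of Theorem 2.2.* There are finitely many choices of sampling sets, so we may fix one. Encode the unmasked data in

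$$\mathcal X=\{v\in\mathbb C^N:\ P_k(v)P_{-k}(v)=P_k(u)P_{-k}(u)\text{ for }k\in\Omega_0\}.$$

A point of $\mathcal X_\infty$ is annihilated by $P_k$ or by $P_{-k}$ for each $k\in\Omega_0$. By our convention on $\Omega_0$, this gives $|\Omega_0|$ distinct frequencies. Lemma 2.6(i) implies

$$\dim(\mathcal X_\infty\cap\mathbb C^S)\le(1-\theta_0)|S|,\qquad r(\Omega_l,S)\ge\theta_l|S|.$$

The rank condition of Proposition 2.9 therefore holds with $\vartheta_l=\min\{1,\theta_l/(1-\theta_0)\}$, where we take $\vartheta_l=1$ if $\theta_0=1$.

If every $\vartheta_l<1$, then $\sum_l\vartheta_l>1$ because $M>N$. If some $\vartheta_l=1$, the sum exceeds 1 because a second masked pattern is sampled. Proposition 2.9 completes the proof. □

**REMARK 2.1.** The proofs of Theorems 2.2–2.4 use only that $\Omega$ is a finite abelian group. They therefore apply to signals and volumes of any dimension.

**REMARK 2.2.** For generic frames, $2N-1$ real or $4N-4$ complex measurements give injectivity on all signals [1, 9]. The latter count is also attained by specially placed samples of a polynomial in one variable [5]. Theorem 2.4 permits every grid and arbitrary erasures, but it does not reach $2N-1$.

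## 3. Variational models.

Let $f=\mathcal M(u)+\eta$ be noisy data. The least-squares and total variation (TV) models of [8] take the form

$$\text{(LSB)}\quad\min_{0\le v\le1}\|\mathcal M(v)-f\|^2,\qquad\qquad\text{(TVB)}\quad\min_{0\le v\le1}\mathrm{TV}(v)+\frac\lambda2\|\mathcal M(v)-f\|^2.$$

Their global minimizers are close to $u$ already at the minimal sample count.

**THEOREM 3.1.** *Fix a nonzero $u\in[0,1]^N$. Let the masks be of type (H), with $\Omega_0=\emptyset$ and $M\ge N+1$. Almost surely there is a finite constant $C$, depending on $u$ and the masks, such that*

$$\|v-u\|\le C\|\mathcal M(v)-\mathcal M(u)\|\quad\text{for all }v\in[0,1]^N.\tag{3.1}$$

*Every global minimizer of (LSB) is then within $2C\|\eta\|$ of $u$. Every global minimizer of (TVB) is within $C\big(2\|\eta\|+\sqrt{2\,\mathrm{TV}(u)/\lambda}\big)$ of $u$.*

*Proof.* The derivative of $I_k(z_l,\cdot)$ at $u$ in the direction $\nu$ is

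$$P_k(a_lu)Q_k(b_l\nu)+P_k(a_l\nu)Q_k(b_lu).$$

Choose $s$ with $u_s\ne0$. Multiply this expression by $z_{l,s}$ and let $z_{l,s}\to0$. The limit is

$$\overline{\chi_k(s)}\,P_k\big(a_l(\nu_su+u_s\nu)\big),\qquad\text{with }a_{l,s}=1.$$

The map $\nu\mapsto\nu_su+u_s\nu$ is invertible, and rescaling $a_l$ does not affect rank. By Lemma 2.6(ii), the limiting system has rank $N$ for general values of the other mask entries. So the derivative of the squared data at $u$ is injective almost surely.

Magnitudes are bounded on the cube, so (3.1) follows for $v$ near $u$. Away from $u$, it follows from Theorem 2.2 and compactness.

Finally, compare the objective at a minimizer $\hat u$ with its value at $u$. This bounds $\|\mathcal M(\hat u)-f\|^2$ by $\|\eta\|^2$ for (LSB), and by $\|\eta\|^2+2\,\mathrm{TV}(u)/\lambda$ for (TVB). Now apply (3.1). □

TV regularization favours piecewise constant images, and for these far fewer samples give uniqueness. Results for priors in generic position appear in [4]; the prior below is fixed.

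**COROLLARY 3.2.** *Fix a real image $u$ with at most $D\le N$ distinct values, and take two masks of type (H). Let $\Omega_2$ be any single frequency, and let*

$$\Omega_1=\{k:\ 0\le k_i<n_i,\ (k_1+1)(k_2+1)\le D\}.$$

*Almost surely, $\pm u$ are the only real solutions with at most $D$ distinct values. This uses at most $D(1+\log D)+1$ magnitudes. If $\gcd(n_1,n_2)=1$, one may instead take $\Omega_1=\{(j,j):0\le j<D\}$, which uses $D+1$ magnitudes.*

*Proof.* The complex vectors with at most $D$ values form a finite union $\mathcal X=\mathcal X_\infty$ of subspaces of dimension at most $D$. By Proposition 2.9 with $\vartheta_1=1$ and $\vartheta_2=1/D$, it suffices to show that $r(\Omega_1,T)=|T|$ whenever $|T|\le D$.

In the coprime case, the matrix is a Vandermonde matrix with distinct nodes. In general, identify $t\in T$ with the point $(e^{-2\pi\mathbf it_1/n_1},e^{-2\pi\mathbf it_2/n_2})$. The standard monomials of the ideal of these points form a basis of the functions on $T$, and they are closed under division [10]. If $x^{k_1}y^{k_2}$ is standard, counting its divisors gives $(k_1+1)(k_2+1)\le|T|$. Also $k_i<n_i$, because $x^{n_1}-1$ and $y^{n_2}-1$ lie in the ideal. So all these exponents belong to $\Omega_1$. □

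## 4. Conclusion.

With independent random holographic masks, any $N+1$ masked Fourier magnitudes almost surely determine a fixed real image up to sign, on any grid. With random complex masks, any $2N$ determine a fixed complex image up to global phase. Both counts are optimal.

Two questions remain. We do not know whether $3N-3$ in Theorem 2.4 can be lowered to $2N-1$. We also have no quantitative bound on the constant in Theorem 3.1, and no efficient algorithm at these sample counts.

## Appendix A. Proof of Proposition 2.5.

Write $\Phi$ for the vector of squared magnitudes. We use the mod 2 degree [17].

(i) Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. By repeating measurements, we may assume that $M=N$ or $M=2N-1$, respectively. If $\Phi(\nu)=0$ for some nonzero $\nu\in\mathbb K^N$, then $u+\nu$ is an inequivalent solution for every $u$ not parallel to $\nu$.

Otherwise, $\Psi=\Phi/\|\Phi\|$ is a real-analytic map from $\mathbb P(\mathbb K^N)$ to the sphere of the same dimension. It is not onto, so its mod 2 degree is zero.

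If $d\Psi$ is singular everywhere, the constant rank theorem places almost every point in an infinite fibre. If not, $d\Psi$ is invertible almost everywhere. By Sard's theorem, almost every point then maps to a regular value, which has an even number of preimages. In both cases, rescaling a second preimage gives the required solution.

(ii) For $M<N$, the constant rank theorem suffices. Let $M=N$.

We first show that $\Phi$ almost surely has finite fibres. By (A3), it suffices that the complexified equations $\Phi=0$ have only the zero solution. Choose a vanishing linear factor in each equation. This gives a square system whose blocks have multipliers $1$, $a_l$ and $b_l$.

Lemma 2.6(ii) supplies a matching partition $T_0,T_l,T_l'$ of the columns. In the Laplace expansion of the determinant, the monomial

$$\prod_l\ \prod_{t\in T_l}z_{l,t}\prod_{t\in T_l'}z_{l,t}^{-1}$$

arises only from this partition. Its coefficient is nonzero, so the determinant is nonzero almost surely.

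Next, with positive probability some measurement vanishes at a point $u_0\in(0,1)^N$. For an unmasked frequency $k\ne0$, take $u_0$ constant. For a masked frequency $k\ne0$, it suffices that $0$ be interior to the convex hull of the numbers $m_t\chi_k(t)$. This is an open condition on the phases.

If $\chi_k$ has order at least 3, the condition holds at $\varphi=0$. If $\chi_k$ has order 2, then $N\ge4$. In that case, give small phases $\pm\varepsilon$ to two pixels with $\chi_k=1$ and phase zero to the others.

Choose a closed ball in $(0,1)^N$ centred at $u_0$ that contains no other point of the fibre of $u_0$. The mod 2 degree of $\Phi$ on this ball is constant near $\Phi(u_0)$. It is zero, because nearby values with a negative coordinate are not attained. Since the fibres are finite, almost every $u$ near $u_0$ maps to a regular value. Such a $u$ has a second preimage in the ball. □

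## Appendix B. Proof of Theorem 2.3.

For masks of type (C), we use $\mathbb M=\mathbb C^N\times\mathbb C^N$, with physical masks at the points $(a,b)=(m,\bar m)$. A nonzero polynomial in $(m,\bar m)$ vanishes only on a null set. For an $N\times N$ matrix $X$, put

$$Z_l(X)=\Big\{(a,b)\in\mathbb M:\ \sum_{s,t}\chi_k(s-t)X_{st}a_sb_t=0\text{ for }k\in\Omega_l\Big\}.$$

**LEMMA B.1.** *Let $V\subset\mathbb C^N\times\mathbb C^N$ be irreducible. Suppose that $j_1$ coordinates of the first factor and $j_2$ coordinates of the second are jointly algebraically independent on $V$. Then the closure of $V$ in $\mathbb P^N\times\mathbb P^N$ meets every product of projective subspaces of codimensions $j_1$ and $j_2$.*

*Proof.* These coordinates define a map with surjective differential at some smooth point of $V$. The same is then true for a general pair of linear maps $\mathbb C^N\to\mathbb C^{j_i}$. Hence $V$ meets a general product of affine subspaces of these codimensions. Meeting the projective closure is a closed condition on the pair of subspaces. □

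Fix the sampling sets. Consider the points $((m_l,\bar m_l)_l,v,\bar v)$ for which $v$ is a solution other than a unimodular multiple of $u$. It suffices to show that no component $\mathcal I$ of their Zariski closure dominates $\mathbb M^L$. Suppose that one does, and use the notation (2.1).

For $y=(v,v')\in Y$, put $X(y)=u\bar u^T-vv'^T$. The fibre of $\mathcal I_l$ over $y$ lies in $Z_l(X(y))$. For general $y$ we have $X(y)\ne0$, so $c_l\ge1$ whenever $\Omega_l\ne\emptyset$. Lemma 2.7 rules out $d\le1$.

For $d\ge2$, the action $(v,v')\mapsto(e^{\mathbf i\tau}v,e^{-\mathbf i\tau}v')$ preserves $\mathcal I$ and makes its general fibres infinite. Hence

$$\sum_lc_l\le d-1.\tag{B.1}$$

*A rank-one limit.* Points of the form $(v,\bar v)$ are dense in $Y$. So $Y$ is invariant under $(v,v')\mapsto(\bar v',\bar v)$. If a transcendence basis consists of $d_1$ coordinates of $v$ and $d_2$ of $v'$, another one has these numbers reversed. By basis exchange, both $(\lceil d/2\rceil,\lfloor d/2\rfloor)$ and its reverse occur.

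For either choice of $(d_1,d_2)$, apply Lemma B.1 with subspaces at infinity given by the kernels of $(d_i-1)\times N$ Vandermonde matrices with distinct nodes. Nonzero vectors in these kernels have at least $d_i$ nonzero entries. We obtain a sequence in $Y$ along which both $v$ and $v'$ tend to infinity. Along it, suitable multiples of $X(y)$ converge to a matrix $ww'^T$ with

$$|\operatorname{supp}w|\ge d_1,\qquad|\operatorname{supp}w'|\ge d_2.$$

*The codimension bound.* Let $\Omega_l\ne\emptyset$. Let $c$ be the codimension of $Z_l(X(y))$ for general $y$, so that $1\le c\le c_l$. We claim that

$$c>\theta_l(d-1)/2.\tag{B.2}$$

Suppose not. Then $c<N$, because $d\le2N$. A largest component of $Z_l(X(y))$ has a transcendence basis made of $N-e_1$ coordinates of $a$ and $N-e_2$ coordinates of $b$, where $e_1+e_2=c$. One pair $(e_1,e_2)$ occurs for a Zariski dense set of $y$. Choose the rank-one limit with $d_1=\lceil d/2\rceil$ if $e_1\ge1$, and with $d_2=\lceil d/2\rceil$ otherwise.

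Take general subspaces $\mathcal A,\mathcal B\subset\mathbb C^N$ of dimensions $e_1+1$ and $e_2+1$, and regard them as subspaces at infinity. By Lemma B.1 and bihomogeneity, $Z_l(X(y))$ contains a pair $(a,b)\in\mathcal A\times\mathcal B$ with $a,b\ne0$ for this dense set of $y$. By (A4), the same holds for all $y\in Y$, and then for the limit $ww'^T$.

At the limit, the equations read $P_k(aw)Q_k(bw')=0$. Let $B$ be the set of $k\in\Omega_l$ for which the first factor vanishes. Since $\mathcal A$ and $\mathcal B$ are general, the existence of nonzero $a$ and $b$ requires

$$r(B,\operatorname{supp}w)\le e_1,\qquad r(\Omega_l\setminus B,\operatorname{supp}w')\le e_2.$$

Lemma 2.6(i) gives

$$\theta_l\le\frac{e_1}{d_1}+\frac{e_2}{d_2}<\frac{2c}{d-1}.$$

This contradiction proves (B.2). Summing over $l$ and using $\sum_l\theta_l\ge2$ gives $\sum_lc_l>d-1$, contrary to (B.1). □

## Appendix C. Proof of Theorem 2.4.

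We need a two-component version of Lemma 2.6(i).

**LEMMA C.1.** *Let $\zeta_t\in\mathbb C^2\setminus\{0\}$ for $t\in S$, with at most $|S|/2$ of these vectors on any line through the origin. Let $\ell_k$, $k\in\Lambda$, be nonzero linear forms on $\mathbb C^2$. Then the matrix $(\chi_k(t)\ell_k(\zeta_t))_{k\in\Lambda,\,t\in S}$ has rank $\rho\ge|\Lambda||S|/(2N)$.*

*Proof.* For $g\in\Omega$, define $C_g:\mathbb C^2\to\mathbb C^\Lambda$ by $C_g\zeta=(\chi_k(g)\ell_k(\zeta))_k$. Characters are linearly independent, so the ranges of these maps span $\mathbb C^\Lambda$.

Order $\Omega$, and let $V_g$ be the span of the ranges preceding that of $C_g$. Let $\delta_g\in\{0,1,2\}$ be the rank of $C_g$ modulo $V_g$. Then $\sum_g\delta_g=|\Lambda|$. By hypothesis, at least $\delta_g|S|/2$ indices $t$ satisfy $C_g\zeta_t\notin V_g$.

For each $h\in\Omega$, the vectors $C_{t+h}\zeta_t$ are the columns of our matrix multiplied by one invertible diagonal matrix. Those with $C_{t+h}\zeta_t\notin V_{t+h}$ are linearly independent. Summing over $h$ gives $N\rho\ge\sum_g\delta_g|S|/2$. □

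Fix the sampling sets and put $\mu=M/N\ge1$. Write $p=u+v$ and $q=u-v$. Real images $u$ and $v\ne\pm u$ have the same data exactly when $p,q\ne0$ and

$$f_k:=P_k(a_lp)Q_k(b_lq)+P_k(a_lq)Q_k(b_lp)=0\qquad(k\in\Omega_l,\ 1\le l\le L).\tag{C.1}$$

Allow complex nonzero $p,q$. Let $\mathcal I$ be a component of (C.1) that dominates $\mathbb M^L$, where $\mathbb M$ is as in Appendix B. Use the notation (2.1) and let $e$ be as in Lemma 2.7. Since $p$ and $q$ can be scaled separately, $e\ge2$.

Let $S$ be the set of pixels where $(p_t,q_t)$ is not identically zero on $Y$, and put $n=|S|$. We prove

$$\sum_lc_l\ge\mu(d-n)\qquad\text{and}\qquad\sum_lc_l\ge\mu n/2.\tag{C.2}$$

*The first inequality.* We may assume $d>n$. The cone $Y\subset\mathbb C^S\times\mathbb C^S$ meets $\{p=q\}$ in dimension at least $d-n$. So it contains a point $(w,w)$ whose support $T$ has at least $d-n$ elements.

At this point, $f_k=2P_k(a_lw)Q_k(b_lw)$. The masks solving these equations form a union of linear spaces. Each has codimension $r(B,T)+r(\Omega_l\setminus B,T)\ge\theta_l|T|$ for some $B\subset\Omega_l$. By (A4), the codimension at a general point of $Y$ is at least as large. Thus $c_l\ge\theta_l(d-n)$.

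*The second inequality.* Fix a general point of $\mathcal I$. We may assume that each of $p_t$, $q_t$, $P_k(a_lp)$, $P_k(a_lq)$ and $Q_k(b_lq)$, and likewise $Q_k(b_lp)$, vanishes there only if it vanishes on $\mathcal I$. By (A1) and (A2), $c_l$ is at least the rank, at this point, of the Jacobian in $(a_l,b_l)$ of any functions vanishing on $\mathcal I_l$.

Let $T\subset S$ be a largest set on which the vectors $(p_t,q_t)$ are proportional, and put $\sigma=|T|$.

*Case 1: $\sigma\le n/2$.* Let $B$ consist of the $k\in\Omega_l$ with $P_k(a_lp)=P_k(a_lq)=0$. Choose $\kappa$ so that $p+\kappa q$ has support $S$. The functions $P_k(a_l(p+\kappa q))$, $k\in B$, do not involve $b_l$. Their Jacobian in $a_l$ has rank $r(B,S)$.

For $k\notin B$,

$$\frac{\partial f_k}{\partial b_{l,t}}=\chi_{-k}(t)\big(P_k(a_lp)\,q_t+P_k(a_lq)\,p_t\big).$$

By Lemma C.1, this matrix has rank at least $|\Omega_l\setminus B|\,n/(2N)$. The combined Jacobian is block triangular, so $c_l\ge\theta_ln/2$.

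*Case 2: $\sigma>n/2$, and $q=\kappa p$ on $T$ with $\kappa\ne0$.* For masks supported in $T$, we have $f_k=2\kappa P_k(a_lp)Q_k(b_lp)$. As above, the solutions have codimension at least $\theta_l\sigma$ in $\mathbb C^T\times\mathbb C^T$. The codimension of a cone is at least that of its intersection with a linear subspace, measured in that subspace. Hence $c_l\ge\theta_l\sigma\ge\theta_ln/2$.

*Case 3: $\sigma>n/2$, and $p$ or $q$ vanishes on $T$.* By symmetry, let $q$ vanish there, so that $\operatorname{supp}q=S\setminus T$. Split $\Omega_l$ into three sets:

- $B_l$, where $P_k(a_lq)=Q_k(b_lq)=0$;
- $B_l'$, where $P_k(a_lq)\ne0$;
- $B_l''$, the remaining frequencies.

The two functions attached to each $k\in B_l$ give Jacobian rank $2r(B_l,S\setminus T)$. Their derivatives in the mask entries on $T$ vanish.

For $t\in T$, we have

$$\frac{\partial f_k}{\partial b_{l,t}}=\chi_{-k}(t)\,p_t\,P_k(a_lq),\qquad\frac{\partial f_k}{\partial a_{l,t}}=\chi_k(t)\,p_t\,Q_k(b_lq).$$

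These give a block triangular matrix of rank at least $r(B_l',T)+r(B_l'',T)$. Therefore

$$Nc_l\ge(|\Omega_l|-|B_l|)\,\sigma+2|B_l|\,(n-\sigma).$$

Put $\beta=\sum_l|B_l|/N$. The masks are general and $q\ne0$, so Lemma 2.6(ii) gives $2\beta<1\le\mu$. It follows that

$$\sum_lc_l\ge(\mu-2\beta)\sigma+\beta\sigma+2\beta(n-\sigma)\ge\frac{\mu n}2+\beta(n-\sigma)\ge\frac{\mu n}2.$$

This proves (C.2).

Now let $h=\max\{d-n,\,n/2\}$. Lemma 2.7 and (C.2) give

$$2\le e\le d-\mu h\le n-(\mu-1)h\le\frac{(3-\mu)n}2.$$

Hence $\mu<3$ and $2\le e\le(3N-M)/2$. If $M\ge3N-3$, this is impossible, so no component dominates and statement 1 follows.

Otherwise, for almost all masks the complex solutions $(p,q)$ of (C.1) form a set of dimension at most $(3N-M)/2$. Its real points have at most that real dimension, and so does their image under $(p,q)\mapsto(p+q)/2$. This proves statement 2. □
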